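# The Shortest Recovery Window under an Unknown Delay

Claude

*Autonomous unpublished manuscript*

**A Square-Root Law and a Capacity Criterion for Prescribed Impulse Schedules**

## Abstract

A recent hybrid controller synchronizes delayed heterogeneous networks by following each impulse with a recovery window, during which the delayed error channel is cancelled. The window is as long as the delay bound $\bar h$. We study how far it can be shortened when the impulse times are prescribed in advance, are at least $d$ apart, and must be available for every Lipschitz network with given feedback gains. Let the unknown delay take values in a nondegenerate interval $[\underline h,\bar h]$ and satisfy $\dot h\le\delta<1$. If $d>\underline h$, the shortest window is $\min\{d,\bar h\}$, so the original window is optimal at the original impulse spacing. If $d<\underline h$, the shortest window has order $\sqrt\delta$ as $\delta\to0$. It equals $(1+o(1))\bar h\sqrt{2\delta}$ when $\bar h/2<d<\underline h$. If the delay is an unknown constant in a compact set $H\subset[d,\bar h]$, the window can be removed if and only if $H$ has zero logarithmic capacity.

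## 1. Introduction

An impulse changes the present state of a delay system but leaves its history intact. The history can then regenerate the error. Wang [1] reports a controller, proposed by the mathematical agent Andy, that prevents this by cancelling the delayed error channel for a time $\bar h$ after each impulse. With sufficiently contractive impulses, it synchronizes every Lipschitz network in its class. The same paper notes that exact cancellation is difficult to implement. This raises the question of how much of the window is needed.

Earlier work offers two main remedies for the surviving history. The first restricts the impulse spacing in terms of the plant. Berezansky and Braverman [2] obtain delay-independent stabilization when the delayed coefficient has a small integral between impulses, and Zhang and Braverman [3] give Lyapunov criteria for delayed impulses. The second switches off the delayed term. Act-and-wait control [4,5] does so for at least one full delay and is the closest precursor of the recovery window.

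Resonance between impulses and delay has also been used. Briat [6] obtains less conservative conditions for positive systems when the impulse pattern has a period dividing a known constant delay. We consider unknown delays, so the schedule has to search for the resonance. We are not aware of earlier bounds on the cost of this search.

The paper makes three contributions, collected in Table 1.

1. We prove that the window of [1] cannot be shortened at the impulse spacing used there.
2. For spacing below the smallest delay, we construct one schedule that serves all networks with a window of length $\bar h(\sqrt{2\delta}+\delta)$. A lower bound over all prescribed schedules matches its order as $\delta\to0$. It also matches the constant when $d>\bar h/2$.
3. We characterize the compact sets of constant delays in $[d,\bar h]$ that require no window.

**Table 1.** Shortest window for prescribed schedules with spacing at least $d$.

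| Unknown delay | Spacing | Window | Reference |
|---|---|---|---|
| $0\le h\le\bar h$, $\dot h\le\delta$ | above $2\bar h$ | at most $\bar h$ | [1] |
| $\underline h\le h\le\bar h$, $\dot h\le\delta$ | $d>\underline h$ | $\min\{d,\bar h\}$ | Theorem 3.1 |
| same, $\delta\to0$ | $d<\underline h$ | $\Theta(\sqrt\delta)$ | Theorem 3.1 |
| same, $\delta\to0$ | $\bar h/2<d<\underline h$ | $(1+o(1))\bar h\sqrt{2\delta}$ | Theorem 3.1 |
| constant in a compact $H$ | $d\le\min H$ | none needed iff $\operatorname{cap}H=0$ | Theorem 3.3 |

Section 2 sets up the problem, Section 3 proves the results, and Section 4 lists what remains open.

## 2. Problem Formulation

### 2.1 Source Problem

The closed-loop error system of [1] is

$$
\begin{aligned}
\dot e_i(t)&=-(C_i+K_i)e_i(t)+A_i\Delta f_i(t)+q(t)B_i\Delta g_i(t-h(t)),&&t\ne t_k,\\
e(t_k)&=\mu_k\big((L_{r_k}+D)\otimes I\big)\,e\big((t_k-\tau)^-\big).
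\end{aligned}\tag{1}
$$

Here $e$ stacks the follower errors $e_i$. The nonlinear increments satisfy $\|\Delta f_i\|\le l_f\|e_i\|$ and $\|\Delta g_i\|\le l_g\|e_i\|$. The Laplacians $L_r$ form a finite family, $D$ is the pinning matrix, and $\tau\ge0$ is the execution delay. Solutions are right-continuous. We take $t_0=0$ and prescribe the history on $[-\tau-\bar h,-\tau]$.

For a window length $w\ge0$, set $q=0$ on $\bigcup_k[t_k,t_k+w)$ and $q=1$ elsewhere. In [1], $w=\bar h$ and $t_{k+1}-t_k>2\bar h$. The self-triggering rule there involves only design constants, so its impulse times are fixed in advance.

A *network* consists of the matrices, nonlinearities and execution delay in (1). The gains $K_i$ are part of these data, since unrestricted continuous feedback would make impulses unnecessary. Write $\gamma(t)=t-h(t)$. Every network satisfies

$$
\|\dot e(t)\|\le a\|e(t)\|+q(t)b\|e(\gamma(t))\|,\qquad
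\|e(t_k)\|\le\kappa\|e((t_k-\tau)^-)\|,\tag{2}
$$

where $a=\max_i(\|C_i+K_i\|+l_f\|A_i\|)$, $b=l_g\max_i\|B_i\|$ and $\kappa=\sup_k\mu_k\max_r\|L_r+D\|$.

### 2.2 Sufficient Windows

A *$d$-schedule* is a sequence $0=t_0<t_1<\cdots$ whose gaps $T_k=t_{k+1}-t_k$ are at least $d>0$. We allow a sample to be taken before the previous impulse has been executed.

**Definition 2.1.** A length $w$ is *sufficient* for a class $\mathcal H$ of delays if every network admits a $d$-schedule and gains $\mu_k>0$ that make (1) globally exponentially stable for every $h\in\mathcal H$ and every mode sequence $(r_k)$.

Thus the design may depend on the network and on $\mathcal H$, but not on the actual delay or trajectory.

For $0\le\underline h<\bar h$ and $0<\delta<1$, let $\mathcal H_\delta$ consist of the locally absolutely continuous functions $h:\mathbb R\to[\underline h,\bar h]$ with $\dot h\le\delta$ almost everywhere. The class in [1] has $\underline h=0$. For these delays, $\gamma$ is an increasing homeomorphism. Let $w^*(\delta)$ be the infimum of the sufficient lengths for $\mathcal H_\delta$.

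All lower bounds use the *test network* with one scalar follower,

$$
\dot e(t)=bq(t)e(\gamma(t)),\qquad e(t_k)=\mu_ke((t_k-\tau)^-),\qquad e=1\text{ on }(-\infty,-\tau].\tag{3}
$$

For any gains $\mu_k\ge0$, its solution is nonnegative, is nondecreasing between impulses, and is at least $1$ for $t<0$.

All upper bounds use the perfect-reset equation

$$
\dot y(t)=ay(t)+bq(t)y(\gamma(t)),\qquad y(t_k)=0,\qquad y=1\text{ on }(-\infty,0).\tag{4}
$$

In every proof, time is scaled so that $\bar h=1$.

**Lemma 2.2.** Let $\mathcal H$ be invariant under time shifts, and let the schedule be periodic. If the solution of (4) tends to zero uniformly over $h\in\mathcal H$, then every sufficiently small constant gain $\mu_k=\mu>0$ makes (1) globally exponentially stable, uniformly over delays and mode sequences.

*Proof.* Put $\vartheta=\tau+1$. Choose a multiple $P>\vartheta$ of the period such that $y\le1/4$ on $[P-\vartheta,P)$ for all $h\in\mathcal H$. Let $m_j$ be the supremum of $\|e\|$ on $[jP-\vartheta,jP)$.

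If $\kappa\le1$, impulses do not increase the running supremum of $\|e\|$. Gronwall's inequality then gives $\|e\|\le m_0\exp((a+b)P)$ on $[0,P)$. Hence

$$
Y(t)=m_0\big[y(t)+\kappa\exp((a+b)(P+t))\big]
$$

dominates $\|e\|$ on $[-\vartheta,0)$ and at the impulses in $[0,P)$. Between impulses, $\dot Y\ge aY+bqY\circ\gamma$. By (2) and comparison, $\|e\|\le Y$ on $[0,P)$.

For $\kappa\le\frac14\exp(-2(a+b)P)$, it follows that $m_1\le m_0/2$. Periodicity and shift invariance give $m_j\le2^{-j}m_0$. The Gronwall bound covers the intermediate times and the initial interval $[-\tau,0)$. ∎

### 2.3 Key Idea: Growing an Interval of Zero Error

The following picture motivates the proofs. A perfect reset and its window create an interval on which $y=0$. If the next gap is shorter than the delay by $x\in[0,w]$, the interval reappears after the next impulse, longer by about $x$. Once its length reaches the delay, the whole history has been erased.

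Now decrease the gaps slowly from $\bar h$. The delay can escape only by crossing the band $0\le x\le w$ from below, and it rises by at most about $\delta h$ per gap. During the crossing, the zero interval grows by about $w^2/(2\delta h)$. This reaches $h$ at $w=h\sqrt{2\delta}$.

Without a window, gaps of length $T\ge h$ still gain a factor of about $T-h$ per impulse. Sharing time among several lengths $T$ therefore produces a logarithmic potential in $h$.

## 3. Main Theorems

### 3.1 Time-Varying Delay

**Theorem 3.1.** Let $0\le\underline h<\bar h$, $d>0$ and $0<\delta<1$.

(i) If $d>\underline h$, then $w^*(\delta)=\min\{d,\bar h\}$.

(ii) If $d<\underline h$, every $w\ge\bar h(\sqrt{2\delta}+\delta)$ is sufficient for $\mathcal H_\delta$. One periodic schedule serves all networks.

(iii) If $d<\underline h$, then

$$
\liminf_{\delta\to0}\frac{w^*(\delta)}{\sqrt{2\delta}}\ge\Lambda:=
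\begin{cases}\bar h,&d>\bar h/2,\\ d,&d\le\bar h/2.\end{cases}
$$

In particular, $w^*(\delta)\sim\bar h\sqrt{2\delta}$ when $\bar h/2<d<\underline h$.

*Proof of (i).* Since $\gamma$ is increasing, a solution of (4) that vanishes on $[\gamma(t),t]$ vanishes from then on. Take $t_k=kd$ and $w=\min\{d,1\}$. Then $q=0$ on $[0,1)$, so $y=0$ on $[0,1]$ and hence on $[0,\infty)$. Lemma 2.2 applies.

Now let $w<\min\{d,1\}$. Choose a constant $h\in[\underline h,1]\cap(w,d)$, and put $\eta=\min\{h-w,d-h\}$ and $b=1/\eta$. Consider (3) under any $d$-schedule.

If $e\ge1$ on $[t_k-\eta,t_k)$, then $\dot e\ge b$ on $(t_k+h-\eta,t_k+h)$. Hence $e\ge1$ on $[t_k+h,t_{k+1})$, which contains $[t_{k+1}-\eta,t_{k+1})$. By induction, $e$ does not tend to zero. ∎

*Proof of (ii).* Put

$$
Q=\lceil\sqrt{2/\delta}\rceil,\qquad Q'=\lceil\underline h/(\underline h-d)\rceil,\qquad\varepsilon=\delta/(2Q^3).
$$

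One period of the schedule begins with $Q$ gaps equal to $1$. The gaps then decrease to $d$ in steps of at most $\varepsilon$, and the period ends with $Q'$ gaps equal to $d$. By Lemma 2.2, it suffices to show that $y$ vanishes after the first period for every $h\in\mathcal H_\delta$.

Call gap $k$ *sealed* if $\gamma(t_{k+1}+w)\ge t_k$, that is, if $h(t_{k+1}+w)\le T_k+w$. If gap $k$ is sealed and $y=0$ on $[t_k,r]$, then

$$
y=0\quad\text{on }\big[t_{k+1},\max\{t_{k+1}+w,\gamma^{-1}(r)\}\big],
$$

because the delayed term in (4) vanishes there.

Suppose that gaps $n-m,\dots,n-1$ are sealed and that the iterate $\gamma^{m-1}$ satisfies

$$
\gamma^{m-1}(t_n)\le t_{n-m}+w.\tag{5}
$$

Start from $y=0$ on $[t_{n-m},t_{n-m}+w]$ and apply the preceding observation $m-1$ times. This gives $y=0$ on $[t_{n-1},t_n]$, and the next window extends the interval to $t_n+w$. Since gap $n-1$ is sealed, $y$ vanishes from $t_{n-1}$ onward.

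If all gaps in the first period are sealed, let $t_n$ be its end and take $m=Q'$. Then

$$
\gamma^{m-1}(t_n)\le t_n-(m-1)\underline h\le t_n-md=t_{n-m},
$$

so (5) holds.

Otherwise, let gap $n$ be the first unsealed gap. Gaps of length $1$ are sealed, so $n\ge Q$. Write $T=T_n$, $t^*=t_{n+1}+w$ and $v_i=\gamma^i(t_n)$. Then $h(t^*)>T+w$, and $t_n-t_{n-m}\le mT+Q^2\varepsilon$ for $m\le Q$.

Assume that (5) fails for every $m=1,\dots,Q$. For $0\le i<Q$, we then have $t^*-v_i<i+2+Q^2\varepsilon$. The bound $\dot h\le\delta$ gives

$$
h(v_i)>T+w-\delta(i+2)-Q^2\varepsilon .
$$

Sum over $0\le i\le Q-2$ and use the failure of (5) at $m=Q$:

$$
(Q-1)(T+w)-\delta\Big(\frac{Q(Q+1)}2-1\Big)-Q^3\varepsilon
<t_n-v_{Q-1}<QT+Q^2\varepsilon-w .
$$

Since $T\le1$ and $2Q^3\varepsilon=\delta$, we obtain

$$
w<\frac1Q+\frac{\delta(Q+1)}2\le\sqrt{2\delta}+\delta .
$$

This contradicts the choice of $w$. Hence (5) holds for some $m\le Q$. ∎

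*Proof of (iii).* Fix $\rho\in(0,1)$ and put $\omega=\rho\Lambda\sqrt{2\delta}$. We show that no $w<\omega$ is sufficient when $\delta$ is small. For a large constant $M$, set

$$
U=M\omega,\qquad S=U/\delta,\qquad E=4/\omega,\qquad E_0=1/(M\omega).
$$

Below, $o(1)$ refers to the limit $\delta\to0$ followed by $M\to\infty$, and is uniform over schedules and stages. We take $M$ large and then $\delta$ small. In particular, $E_0<E<S$, and $U$ and $\omega$ are as small as needed. Fix any $d$-schedule.

**Step 1: choice of a delay.** *Stage* $i\ge0$ is the interval $[iS,(i+1)S]$. Its *head* is $[iS,iS+E]$, and its *ramp* is $[iS+E_0,(i+1)S]$. On the ramp, let

$$
h(t)=1-2U+u_i+\delta(t-iS),\qquad u_i\in[0,U].
$$

Interpolate linearly between ramps, and keep $h$ constant for $t\le E_0$. For every choice of the $u_i$,

$$
1-2U\le h\le1,\qquad -4M^2\delta\le\dot h\le\delta.\tag{6}
$$

For impulse times $z'<z$, define

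$$
x(z',z)=h(z+\omega)-(z-z').
$$

We say that this pair is *located* at $z+\omega$, and call it *resonant* if $|x|\le\omega$. Among the pairs located in ramp $i$, let $X_i$ be the sum of those values $x$ that lie in $(0,\omega]$. Let $R_i$ be the number of resonant pairs located in both ramp $i$ and head $i$. These quantities depend only on $u_i$, and each $x$ involved equals $u_i$ plus a constant.

A pair can be resonant only if $1-2U-\omega\le z-z'\le1+\omega$. Call such a pair a *candidate*. Since $2U+2\omega<d$, each $z$ is the later point of at most one candidate. If $d>1/2$, then $1+\omega<2d$, so a candidate consists of consecutive impulses. The later points of candidates are then at least $1-2U-\omega$ apart. In either case, at most $(1+o(1))S/\Lambda$ candidates are located in a stage, and at most $E/d+1$ in a head.

Averaging over $u_i\in[0,U]$ gives

$$
\mathbb E X_i\le(1+o(1))\frac S\Lambda\cdot\frac{\omega^2}{2U}=\rho^2\Lambda+o(1),
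\qquad
\mathbb E[\omega R_i]\le\Big(\frac Ed+1\Big)\frac{2\omega^2}U\le\frac{10}{dM}.
$$

Choose $u_i$ so that $X_i+\sqrt M\,\omega R_i$ does not exceed its mean. Then, for every $i$,

$$
X_i\le\rho^2\Lambda+o(1),\qquad\omega R_i=o(1).\tag{7}
$$

Let $y$ solve (4) with this delay, $a=0$, $b=1$ and window length $\omega$. Steps 2 and 3 show that $y$ is positive at arbitrarily large times.

**Step 2: tracing a zero interval backward.** On $[t_k,t_{k+1})$, the function $y$ is continuous and nondecreasing, and it vanishes on $[t_k,t_k+\omega]$. Its zero set is therefore closed. The components of this set, called *holes*, begin at impulses and have length at least $\omega$. Moreover, by (4) and right-continuity,

$$
\text{if a nondegenerate interval }J\subset[t_k+\omega,t_{k+1}]\text{ lies in a hole, so does }\gamma(J).\tag{8}
$$

Suppose that some hole has length at least $\rho\Lambda$. Let $J_0$ be the initial segment of length $\ell_0=\rho\Lambda$ of the first such hole.

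Given $J_m=[z_m,z_m+\ell_m]$ with $\ell_m>\omega$, let $z_m^+$ be the impulse after $z_m$. Define $J_{m+1}$ to be the hole containing

$$
\gamma\big([z_m+\omega,\ \min\{z_m+\ell_m,z_m^+\}]\big).
$$

Since $\gamma(z_m+\omega)<z_m$, this hole ends before $z_m$, and so $\ell_{m+1}<\rho\Lambda$. Put $x_m=x(z_{m+1},z_m)$. The inclusion $\gamma(z_m+\omega)\in J_{m+1}$ gives

$$
x_m\le\omega,\qquad\tfrac12\le z_m-z_{m+1}\le2.\tag{9}
$$

All holes lie in $[0,\infty)$, so the construction stops at an index $n$ with $\ell_n=\omega$.

Let $\chi_m=1$ if $z_m^+<z_m+\ell_m$, and $\chi_m=0$ otherwise. We claim that

$$
\ell_m\le\ell_{m+1}+x_m+\delta+\omega\chi_m.\tag{10}
$$

If $\theta\in[\omega,1]$ and $\gamma(z_m+\theta)\in J_{m+1}$, then $\dot h\le\delta$ gives $\theta\le\ell_{m+1}+x_m+\delta$. When $\chi_m=0$, take $\theta=\ell_m$.

When $\chi_m=1$, we have $\ell_m>d$, which forces $d>1/2$ and $\Lambda=1$. If $z_m+\ell_m\le z_m^++\omega$, take $\theta=z_m^+-z_m$. Otherwise, since $\ell_m<2d$, property (8) places $\gamma([z_m^++\omega,z_m+\ell_m])$ in a hole. If that hole were not $J_{m+1}$, it would begin at an impulse in

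$$
\big(\gamma(z_m^+),\gamma(z_m^++\omega)\big]\subset\big(z_m^+-1,\ z_m^+-1+2U+\omega\big].
$$

There is no such impulse. Indeed, $z_m>z_m^+-\rho$ lies to the right of this interval, and every earlier impulse is at most $z_m^+-2d<z_m^+-1$. We may therefore take $\theta=\ell_m$. This proves (10).

Put $\tilde x_m=x_m+\omega\chi_{m+1}$. If $\chi_{m+1}=1$, then $d>1/2$ and an impulse lies strictly between $z_{m+1}$ and $z_m$. In that case $x_m\le1-2d<-2\omega$. Thus $\tilde x_m=x_m$ if the pair $(z_{m+1},z_m)$ is resonant, and $\tilde x_m\le-\omega$ otherwise. Summing (10) gives

$$
\ell_j\le\ell_{j'}+\omega+\sum_{m=j}^{j'-1}(\tilde x_m+\delta),\qquad0\le j<j'\le n.\tag{11}
$$

**Step 3: no long hole exists.** Consider the locations of the $n$ pairs $(z_{m+1},z_m)$. By (9), at most $R:=\sup_iR_i+2E_0+1$ resonant pairs of this chain are located in any one head. By (7), $\omega R=o(1)$.

Suppose that an entire head lies between the first and last locations. By (9), at least $E/2-1$ consecutive pairs of the chain are located in it. Applying (11) to the pairs in this head gives

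$$
0<1+\omega+2\omega R-(E/2-1)(\omega-\delta)=-1+o(1),
$$

which is impossible.

All locations therefore lie in one interval $(iS,(i+1)S+E)$, and $n\le2(S+E)+1$. Applying (11) to the whole chain and using (7), we obtain

$$
\rho\Lambda=\ell_0\le2\omega+X_i+2\omega R+n\delta\le\rho^2\Lambda+o(1).
$$

This contradicts $\rho<1$. Hence every hole is shorter than $\rho\Lambda$.

**Step 4: from positivity to nonconvergence.** Let $w<\omega$, $\eta=(\omega-w)/2$ and $b=2/\eta$. This value of $b$ does not depend on the schedule. For small $\delta$, (6) shows that $\gamma$ is $2$-Lipschitz and that

$$
\tilde h(t)=h(t+\eta)-\eta
$$

belongs to $\mathcal H_\delta$. Let $e$ solve (3) with delay $\tilde h$ and window length $w$.

We claim that $e\ge1$ on $[u-\eta,u]$ whenever $y(u)>0$. This holds for $u<0$, and we proceed by induction in time steps of length $1/2$.

Let $u\in[t_k,t_{k+1})$ and $y(u)>0$. By (4), there is $s\in(t_k+\omega,u)$ with $y(\gamma(s))>0$. Since $\gamma(s)\le u-1/2$, we know that $e\ge1$ on $[\gamma(s)-\eta,\gamma(s)]$. For $v\in[s-3\eta/2,s-\eta]$, we have $t_k+w<v<t_{k+1}$ and

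$$
v-\tilde h(v)=\gamma(v+\eta)\in[\gamma(s)-\eta,\gamma(s)].
$$

Thus $e(s-\eta)\ge b\eta/2=1$. Monotonicity on $[s-\eta,t_{k+1})$ proves the claim.

By Step 3, $e$ does not tend to zero. Hence $w^*(\delta)\ge\omega$ for small $\delta$. Letting $\rho\uparrow1$ completes the proof. ∎

**Remark 3.2.** The order $\sqrt\delta$ does not depend on the rate bound being one-sided. Fix $\rho=1/2$ and a suitable $M$, and run the last proof with $\delta/(4M^2)$ in place of $\delta$. By (6), the resulting delay satisfies $|\dot h|\le\delta$. So for $d<\underline h$, the shortest window is also $\Theta(\sqrt\delta)$ under this two-sided bound.

### 3.2 Constant Delay

By Theorem 3.1(ii), every positive window is sufficient for constant delays when $d<\underline h$. Whether $w=0$ is sufficient depends on a finer property of the set of possible delays.

For a nonempty compact set $H\subset\mathbb R$, the logarithmic capacity is $\operatorname{cap}H=\exp(-V)$, where

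$$
V=\inf_\nu\iint\ln\frac1{|s-t|}\,d\nu(s)\,d\nu(t)
$$

and $\nu$ ranges over the probability measures on $H$. We use Frostman's theorem [7, Theorem 3.3.4]: if $V<\infty$, there is a probability measure $\nu$ on $H$ such that $\int\ln(1/|T-h|)\,d\nu(h)\le V$ for every $T$.

Part (i) below is modeled on Evans' theorem [8] that a compact set of capacity zero carries a measure whose potential is infinite on that set. We need a one-sided kernel, so we prove the required version directly.

**Theorem 3.3.** Let $H\subset[d,\bar h]$ be nonempty and compact. The length $w=0$ is sufficient for the constant delays in $H$ if and only if $\operatorname{cap}H=0$. More precisely, with $\bar h=1$ and $w=0$, the following statements hold.

(i) If a network satisfies $\lambda:=\max\{a,d^{-1}\ln^+b\}<V/2-1$, then some periodic $d$-schedule and constant gain $\mu>0$ make (1) globally exponentially stable, uniformly over $h\in H$ and mode sequences.

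(ii) If $V<\infty$ and $b>(2/d)\exp(6V/d^2)$, then for every $d$-schedule and all gains $\mu_k\ge0$ there is $h\in H$ for which the solution of (3) is unbounded.

*Proof.* The equivalence follows from (i) and (ii).

**(i), Step 1: choice of gap lengths.** Fix $v$ with $\lambda+1<v<V/2$, and put

$$
I_\varepsilon(\nu)=-\iint\ln(|s-t|+2\varepsilon)\,d\nu(s)\,d\nu(t).
$$

We have $\min_\nu I_\varepsilon(\nu)\uparrow V$ as $\varepsilon\downarrow0$. To see this, take a weak limit point $\nu_0$ of minimizers. For each $\varepsilon_0>0$, monotonicity gives $I_{\varepsilon_0}(\nu_0)\le\lim_{\varepsilon\to0}\min I_\varepsilon$. Now let $\varepsilon_0\downarrow0$ and apply monotone convergence.

Choose $\varepsilon\le d/2$ with $\min I_\varepsilon>2v$. Choose a finite set $F\subset H$ such that each $h\in H$ has a point $T'\in F$ with $0\le T'-h\le\varepsilon$. For example, take the largest point of $H$ in each closed cell of an $\varepsilon$-grid that meets $H$. On $F\times F$, define

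$$
k(T,T')=\begin{cases}-\ln(T-T'+2\varepsilon),&T\ge T',\\0,&T<T'.\end{cases}
$$

This kernel is nonnegative. For every probability vector $\nu$ on $F$,

$$
\max_T\sum_{T'}k(T,T')\nu(T')\ge\sum_{T,T'}k(T,T')\nu(T)\nu(T')\ge\tfrac12I_\varepsilon(\nu)>v.
$$

The minimax theorem for matrix games gives a probability vector $\pi$ with $\sum_T\pi(T)k(T,T')>v$ for all $T'\in F$. We may take $\pi$ rational. Hence there is a list $T^{(1)},\dots,T^{(p)}$ in $F$, with repetitions allowed, such that

$$
\sum_{j=1}^pk(T^{(j)},T')>pv\qquad\text{for all }T'\in F.\tag{12}
$$

Let $Q=\lceil1/\varepsilon\rceil$. One period of the schedule consists of $p$ blocks, and block $j$ consists of $Q$ gaps of length $T^{(j)}$.

**(i), Step 2: decay over a block.** Fix $h\in H$. Let $\psi(t)<1$ be the time elapsed since the latest impulse, and put $\hat y(t)=\exp(-\lambda t)y(t)$. Since $\lambda\ge a$ and $b\exp(-\lambda h)\le1$, variation of constants in (4) gives

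$$
\hat y(t)\le\int_{t-\psi(t)}^t\hat y(s-h)\,ds.\tag{13}
$$

For an impulse time $z$, let $\Phi(z)$ be the supremum of $\hat y$ on $[z-h,z)$. By (13) and the method of steps, $\hat y\le\Phi(z)$ on $[z,\infty)$. In particular, no block increases $\Phi$.

Consider a block that starts at $z$ and has gap length $T=h+\xi$ with $\xi\ge0$. We claim that, for $1\le n\le Q$,

$$
\hat y(t)\le\Phi(z)\frac{(\psi(t)+n\xi)^n}{n!},\qquad z+(n-1)T\le t<z+QT.\tag{14}
$$

For $\xi=0$, this is the classical estimate for powers of the Volterra operator. The case $n=1$ follows from (13). For $z+nT\le s<z+QT$, we have $s-h\ge z+(n-1)T$ and

$$
\psi(s-h)=(\psi(s)+\xi)\bmod T\le\psi(s)+\xi .
$$

Substituting (14) into (13) and integrating therefore proves (14) for $n+1$.

Taking $n=Q$ and using $Q!\ge Q^Q\exp(-Q)$ yields

$$
\Phi(z+QT)\le\exp(Q)\,(\xi+1/Q)^Q\,\Phi(z).
$$

Let $T'\in F$ satisfy $0\le T'-h\le\varepsilon$. Every block of gap length $T\in F$ multiplies $\Phi$ by at most $\exp(Q(1-k(T,T')))$. For $T\ge T'$ this follows from the last inequality, and for $T<T'$ it holds because $\Phi$ does not increase.

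By (12), one period multiplies $\Phi$ by at most $\exp(pQ(1-v))$. A period lasts at most $pQ$, and $\Phi(0)\le\exp(\lambda)$. Since $\lambda+1<v$, the function $y$ tends to zero uniformly over $H$. Lemma 2.2 proves (i).

**(ii), Step 1: a recursion.** Subdivide the long gaps of the schedule to obtain a set $Z$ that contains all impulse times and has gaps in $[d,2d]$. The solution of (3) is nonnegative and nondecreasing between consecutive points of $Z$. Put $r=d/2$. For $h\in H$, define

$$
z_0=0,\qquad z_{n+1}=\min\big(Z\cap[z_n+h,\infty)\big),\qquad m_n=\inf_{[z_n-r,z_n)}e .
$$

Then $m_0\ge1$ and $z_{n+1}-z_n\le3$. We claim that

$$
m_{n+1}\ge b\,\xi_nm_n,\qquad\xi_n=\min\{r,\operatorname{dist}(z_n+h,Z)\}.\tag{15}
$$

On $J=(z_n+h-r,z_n+h)$, we have $\dot e\ge bm_n$ almost everywhere.

If $J$ contains no point of $Z$, integrate over its initial part of length $\xi_n$. This gives $e\ge b\xi_nm_n$ on $[z_n+h-r+\xi_n,z_{n+1})$. That interval contains $[z_{n+1}-r,z_{n+1})$, because $z_{n+1}\ge z_n+h+\xi_n$.

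If $J$ contains a point $z\in Z$, integrate over $(z,z_n+h)$, which has length at least $\xi_n$. This gives the same bound on $[z_n+h,z_{n+1})$. Since $z_{n+1}\ge z+d>z_n+h+r$, inequality (15) follows again.

**(ii), Step 2: averaging over the delay.** Put

$$
\varphi_z(h)=\ln^+\frac r{\operatorname{dist}(z+h,Z)},\qquad
G_n(h)=\frac1n\sum_{z\in Z\cap[0,3n-3]}\varphi_z(h).
$$

By (15), $n^{-1}\ln m_n\ge\ln(br)-G_n(h)$.

Let $\nu$ be the measure from Frostman's theorem. Since $H$ has diameter less than $1$, we have $\int\ln^+(1/|T-h|)\,d\nu(h)\le V$ for every $T$ in the convex hull of $H$. The same holds for all real $T$, because moving $T$ to the nearest point of the hull increases the integrand. Moreover,

$$
\varphi_z(h)\le\sum_{z'\in Z\cap(z,z+2]}\ln^+\frac1{|z'-z-h|}.
$$

This sum has at most $2/d$ terms, and the sum defining $G_n$ has at most $3n/d$ terms. Hence $\int G_n\,d\nu\le6V/d^2$.

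By Fatou's lemma, some $h\in H$ satisfies $\liminf_nG_n(h)\le6V/d^2<\ln(br)$. For this delay, $m_n$ is unbounded. ∎

**Remark 3.4.** Fix $a$ and $d$. For sets of small positive capacity, Theorem 3.3 places the largest delayed gain that can be tolerated without a window between constant multiples of $(\operatorname{cap}H)^{-d/2}$ and $(\operatorname{cap}H)^{-6/d^2}$. We have not optimized these exponents.

### 3.3 Examples

**Example 3.1.** The delay $h(t)=0.075+0.025\sin(0.8t)$ used in [1] lies in $\mathcal H_\delta$ with $\underline h=0.05$, $\bar h=0.10$ and $\delta=0.02$. For this class, Theorem 3.1 gives $w^*=0.10$ at the impulse spacing of [1] and $w^*=0.051$ for $d=0.051$. For $d=0.049$, it gives $w^*\le0.022$. The shortest window therefore jumps as $d$ crosses $\underline h$.

**Example 3.2.** Let $H_\beta\subset[d,\bar h]$ be a symmetric Cantor set whose $n$th generation consists of $2^n$ intervals of length $l_n=c\exp(-\beta^n)$, where $\beta\ge7/4$. Each $H_\beta$ is uncountable and has Hausdorff dimension zero. Its capacity vanishes exactly when $\sum_n2^{-n}\ln(1/l_n)=\infty$ [7, Theorem 5.3.7]. Hence the window can be removed for $H_\beta$ if and only if $\beta\ge2$.

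## 4. Conclusion

For prescribed schedules that must be available for every Lipschitz network, the window of [1] is optimal at its own impulse spacing. When impulses may be closer together than the smallest delay, the shortest window has order $\sqrt\delta$, with leading term $\bar h\sqrt{2\delta}$ if $\bar h/2<d<\underline h$. For constant delays in a compact subset of $[d,\bar h]$, logarithmic capacity decides whether a window is needed.

These results are feasibility thresholds for the length of each window. They do not minimize the total cancellation time, and the gains from Lemma 2.2 can be very small. The leading constant remains open for $d\le\bar h/2$ and for a two-sided rate bound, and Theorem 3.1 does not cover the boundary case $d=\underline h$. The lower bounds do not apply to schedules that estimate the delay from measurements.
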